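# Approaching Perfect Secrecy at Fixed Delay over a Gaussian Wiretap Channel: Power-Law Bounds That Meet at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-variance Gaussian source is sent over a Gaussian wiretap channel at a fixed block length, and the allowed leakage $\epsilon$ tends to zero. We ask how fast the distortion $D$ at the intended receiver must rise to $1$. For a fixed ratio $\theta=SNR_e/SNR_a<1$, we bound the best value of $1-D$ between two powers of $\epsilon$. Both exponents equal $\frac{2\pi}{\pi+4}\theta\,(1+O(\theta^2))$, at every block length and power. The encoder does not need to know $SNR_a$, and for every $\theta$ it has a strictly better exponent than lattice coset coding with the fixed band-limited shaping considered here. We also treat the regime $\theta\ln(1/\epsilon)\to0$, under the stronger requirement of effective secrecy with a fixed continuous cover density. There, coset codes built on $E_8$ and the Leech lattice are asymptotically optimal among all stochastic encoders of block lengths $8$ and $24$.

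## I. Introduction, System Model and Problem Statement

Without an eavesdropper, a scaled copy of a Gaussian source is an optimal Gaussian channel input at every SNR, and it needs no delay [2]. Wilson and Narayanan [1] added an eavesdropper with a prescribed leakage rate $I_\epsilon$. They observed that scaling becomes useless as $I_\epsilon\to0$, proposed long hybrid codes, and asked whether graceful degradation survives at $I_\epsilon=0$.

At a fixed block length it does not. Gaussian convolution is injective, so zero leakage makes the channel input independent of the source. This leads to a quantitative question. How fast must the receiver's advantage disappear as the leakage vanishes, how does this depend on the receiver's SNR, and must the transmitter know that SNR?

Fix a block length $n$ and a power $P>0$. The source is $\mathbf V\sim\mathcal N(0,I_n)$. Given $\mathbf V=v$, the encoder draws $\mathbf X\in\mathbb R^n$ from a law $\mu_v$, subject to $E|\mathbf X|^2\le nP$. The intended receiver and the eavesdropper observe
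$$\mathbf Y=\mathbf X+\mathbf W,\qquad \mathbf Y_e=\mathbf X+\mathbf W_e .$$
The noises are white Gaussian, with variances normalized to $\theta=SNR_e/SNR_a\in(0,1)$ and $1$ respectively. The distortion is $D=\frac1nE|\mathbf V-E[\mathbf V|\mathbf Y]|^2$. The leakage constraint is $I(\mathbf V;\mathbf Y_e)\le\epsilon$, so that $\epsilon=nI_\epsilon$.

Logarithms are natural, $\phi_t$ is the centered white Gaussian density of variance $t$, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Positive constants $C,c$ depend only on parameters that are being held fixed. Put
$$L=\ln\frac1\epsilon,\qquad \kappa=\frac{2\pi}{\pi+4}=0.8798\ldots$$

**Theorem 1.** *Fix $n$ and $P$.*

*(a) Fix $\theta\in(0,1)$ and $0<\alpha<\alpha_-(\theta):=\kappa\theta/(1+2\theta^2)$. For every source distribution and every encoder with leakage at most $\epsilon\le1/2$,*
$$I(\mathbf V;\mathbf Y)\le C\epsilon^{\alpha}.$$
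*For the Gaussian source it follows that $1-D\le\epsilon^{\alpha_-(\theta)-o(1)}$.*

*(b) There are encoders with leakage at most $\epsilon$, not depending on $\theta$, for which $1-D\ge\epsilon^{\alpha_+(\theta)+o(1)}$ as $\epsilon\to0$ for every fixed $\theta\in(0,1)$. The exponent $\alpha_+$ is given in (10) and satisfies*
$$\alpha_+(\theta)\le\frac{\kappa\theta}{1-\kappa^2\theta^2/2},\qquad \alpha_+(\theta)<\theta .$$

The two exponents do not coincide at a fixed $\theta$. Their ratio is $1+O(\theta^2)$, so $\kappa$ is the exact high-SNR constant. At the 20 dB advantage used in the figures of [1], both lie between $0.008796$ and $0.008799$.

For the second result, a *cover* is a continuous probability density $\rho$ on $\mathbb R^n$. Following Hou and Kramer [13], call an encoder *$\epsilon$-effectively secure* with cover $\rho$ if
$$E\,\mathrm{KL}(\mu_{\mathbf V}*\phi_1\,\|\,\rho*\phi_1)=I(\mathbf V;\mathbf Y_e)+\mathrm{KL}(P_{\mathbf Y_e}\|\,\rho*\phi_1)\le\epsilon .$$

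**Theorem 2.** *Let $n\in\{8,24\}$, $\gamma_8=2$, $\gamma_{24}=4$, and*
$$K_n=\frac{(1+2/n)^{1+n/2}}{2\pi\gamma_n}.$$
*Let $\epsilon\to0$ and $\tau:=\theta L\to0$. For every fixed cover, all $\epsilon$-effectively secure encoders satisfy $\liminf D/\tau\ge K_n$. Conversely, for every $\eta>0$ there are $E_8$ or Leech coset codes, not depending on $\theta$, that are $\epsilon$-effectively secure with the fixed cover of Section II and satisfy $\limsup D/\tau\le K_n+\eta$.*

We now place these results among earlier ones. The wiretap theorems [3], [4] and their source-channel extensions [1], [5]–[7] let the block length grow. Yang, Schaefer and Poor [8] give nonasymptotic bounds and second-order rates for digital messages. Lattice coset codes are studied through the secrecy gain and the flatness factor in [9]–[11]. Those criteria compare lattices with one another, whereas our converses cover encoders with no lattice structure. Band-limited shaping of a coset code appears in [12].

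Theorem 1(a) runs opposite to the strong data processing inequalities of [14], since it bounds the information at the better receiver by that at the worse one. In unweighted $L^2$, logarithmic convexity of the heat flow gives such a bound with exponent $\theta$ [15]. Theorem 1(b) shows that this exponent is false for mutual information and for squared error. Our tools for Theorem 1 are classical ones from weighted approximation: outer functions, potentials and Hermite's interpolation formula (see [16]).

Theorem 2 uses the Cohn–Elkies functions [17] constructed in [18], [19], and the Bennett–Zador point density [22]. Its closest geometric counterpart is the work of Cohen, Cohn and Viazovska [20] on stealthy point configurations.

## II. A Scaling Scheme and a Lattice Coset Scheme

### A. Scaling scheme

For small $\epsilon$, the scheme of [1] sends $\mathbf X=(e^{2\epsilon/n}-1)^{1/2}\mathbf V$. It gives $1-D\sim2\epsilon/(n\theta)$, so its exponent is $1$ at every SNR.

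### B. Lattice coset scheme

Write $\operatorname{sinc}x=(\sin x)/x$. Let $\rho(x)=\prod_i\rho_1(x_i)$, where the density $\rho_1$ is proportional to $\operatorname{sinc}^4(x-\pi/4)+\operatorname{sinc}^4(x+\pi/4)$, dilated to have variance $P$. Then $\rho_1\asymp(1+x^4)^{-1}$. The transform $\hat\rho_1$ has compact support, and its derivatives up to order four are finite measures.

Let $\Lambda$ be a lattice of covolume $|\Lambda|$. Let $d$ be the minimum distance of its reciprocal lattice $\Lambda^\circ=\{k:k\cdot\Lambda\subset2\pi\mathbb Z\}$. For a measurable map $x_0$, the coset encoder is
$$\mu_v=|\Lambda|\sum_{x\in\Lambda+x_0(v)}\rho(x)\,\delta_x .$$
Poisson summation gives
$$\mu_v*\phi_t=\sum_{k\in\Lambda^\circ}e^{-ik\cdot x_0(v)}f_{k,t},\qquad \hat f_{k,t}(\xi)=\hat\rho(\xi-k)e^{-t|\xi|^2/2}. \tag{1}$$
Take $d$ large enough that the functions $\hat\rho(\cdot-k)$ have disjoint supports. Then $\hat\mu_v=\hat\rho$ near the origin, so $\mu_v$ is a probability measure of power $P$.

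Applying $\prod_i(1+\partial_i^4)$ to $\hat f_{k,t}$ and inverting gives, for fixed $t$,
$$|f_{k,t}|\le C\rho\,e^{-t|k|^2/2+C|k|}.$$
Also $f_{0,t}=\rho*\phi_t\ge c\rho$. Since KL divergence is at most $\chi^2$ divergence, as $d\to\infty$ we have, uniformly in $v$,
$$\mathrm{KL}(\mu_v*\phi_1\|\,\rho*\phi_1)\le e^{-(1-o(1))d^2}. \tag{2}$$
Thus $d^2=(1+o(1))L$ suffices for effective secrecy.

At a fixed $\theta$, no choice of $x_0$, or of $\Lambda$ with $d$ large, gives an exponent better than $\theta$. To see this, put $a_k(v)=e^{-ik\cdot x_0(v)}-Ee^{-ik\cdot x_0(\mathbf V)}$. Evaluating the transform of (1) at $k$ and using Pinsker's inequality gives $E|a_k|^2\le\min\{1,2\epsilon e^{|k|^2}\}$. For large $d$ the density of $\mathbf Y$ is at least $c\rho$. The $\chi^2$ bound and Minkowski's inequality then give
$$I(\mathbf V;\mathbf Y)^{1/2}\le C\sum_{k\ne0}(E|a_k|^2)^{1/2}e^{-\theta|k|^2/2+C|k|}\le\epsilon^{\theta/2-o(1)},$$
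where the sum is split at $|k|^2=L$. The rate-distortion bound is
$$I(\mathbf V;\mathbf Y)\ge\frac n2\ln\frac1D\ge\frac n2(1-D). \tag{3}$$
Hence these codes have $1-D\le\epsilon^{\theta-o(1)}$.

## III. Scheme Using a Notch in the Input Density

This section proves Theorem 1(b). We use one channel coordinate and send only the sign of $V_1$. Suppose the two signs produce output densities $r\pm u$ at the receiver and $r_e\pm u_e$ at the eavesdropper. Then $E[V_1|Y]=\sqrt{2/\pi}\,u(Y)/r(Y)$, and
$$n(1-D)=\frac2\pi\int\frac{u^2}{r},\qquad I(\mathbf V;\mathbf Y_e)\le\int\frac{u_e^2}{r_e}. \tag{4}$$
The idea is to cut a deep notch in the input density. This makes the denominator $r$ very small at the center of the notch, while the eavesdropper's larger noise fills much of the notch in. A phase modulation of the carrier keeps the notch from creating low frequencies that she could see.

### A. The shape of the notch

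For $R\ge0$ and real $x$, let $U_R(x)=\frac12(R^2-x^2)_+$. Extend $U_R$ to the upper and lower half-planes by the Poisson integral. For $y>0$,
$$0\le U_R(x+iy)\le U_R(iy)=\frac1\pi\Big[(R^2+y^2)\arctan\frac Ry-Ry\Big]\le\frac{2R^3}{3\pi y}. \tag{5}$$
The maximum is at $x=0$ because we convolve two symmetric unimodal functions. The last bound holds because the Poisson kernel is at most $1/(\pi y)$.

On the real line, $U_R''\ge-\mathbf 1_{[-R,R]}$ as a distribution. Poisson averages of this indicator are less than $1$. Hence, for $y>0$,
$$x\mapsto x^2/2+U_R(x+iy)\ \text{ is even and has positive second derivative.} \tag{6}$$

Let $S(w)=\frac i\pi\int\frac{U_R(t)}{w-t}\,dt$. This function is analytic in the upper half-plane and continuous up to the real line. It satisfies $\operatorname{Re}S=U_R$ and $S(-\bar w)=\overline{S(w)}$.

### B. One design SNR

Fix $\theta$ and an angle $\beta\in(0,\pi/4]$. Set
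$$z=\Big(1+\frac2\pi(\tan\beta-\beta)\Big)^{-1},\qquad R=z\tan\beta,\qquad b=z+R^2\Big(\frac{2\beta}\pi-\frac12\Big).$$
Let $N$ be large, and choose units in which the two noise variances are $1/N$ and $1/(\theta N)$. Define
$$G(w)=\phi_1(w)\,e^{N(iw-S(w))}.$$
On the real line $|G|=\phi_1e^{-NU_R}$, and $\operatorname{Im}G$ is odd. So $|G|\pm\operatorname{Im}G$ are nonnegative and have the same mass, which is at most $1$. They will carry the two signs.

*The eavesdropper.* Write $\phi=\phi_{1/(\theta N)}$. Moving the line of integration to $\operatorname{Im}w=1/\theta$ gives
$$|G*\phi|\le Ce^{-N/(2\theta)}\,\phi_1*\phi .$$
Outside $[-R,R]$ we have $|G|=\phi_1$. Under the prior $\phi_1$, the posterior of the input is Gaussian with variance $1/(1+\theta N)$. Whatever its mean, this gives
$$|G|*\phi\ge(\phi_1*\phi)\,\Pr\{\mathcal N(0,1)>R\sqrt{1+\theta N}\}.$$
Therefore
$$\int\frac{(\operatorname{Im}G*\phi)^2}{|G|*\phi}\le\exp\Big(-\frac N\theta\Big(1-\frac{\theta^2R^2}2\Big)+o(N)\Big). \tag{7}$$

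*The intended receiver.* Put $\Phi(w)=-w^2/2+iw-S(w)$. For $s\in[1/2,1]$, a contour shift gives
$$(G*\phi_{1/N})(s/N)=\sqrt{\frac N{2\pi}}\int_{\operatorname{Im}w=z}\phi_1(w)\,e^{ws-s^2/(2N)}\,e^{N\Phi(w)}\,dw .$$
By (6), $\operatorname{Re}\Phi$ has a unique nondegenerate maximum on this line, at $iz$. By (5), its vertical derivative there is $z-1-\frac2\pi(z\beta-R)$, which vanishes by the choice of $z$. Thus $\Phi'(iz)=0$. By symmetry $\Phi(iz)$ and $\Phi''(iz)$ are real, and $\Phi''(iz)<0$.

Laplace's method now gives, uniformly in $s$,
$$(G*\phi_{1/N})(s/N)=(c\,e^{izs}+o(1))\,e^{N\Phi(iz)},\qquad c>0.$$
Here $\sin(zs)\ge\sin(z/2)>0$. Since $U_R(x)+x^2/2\ge R^2/2$, we also have
$$(|G|*\phi_{1/N})(s/N)\le e^{-NR^2/2+o(N)}.$$
Using (5) and the definition of $z$,
$$-2\Phi(iz)-R^2/2=2z-z^2+2U_R(iz)-R^2/2=b.$$
Consequently
$$\int_{1/(2N)}^{1/N}\frac{(\operatorname{Im}G*\phi_{1/N})^2}{|G|*\phi_{1/N}}\ge e^{-Nb-o(N)}. \tag{8}$$

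Choose $N=(1+o(1))\,\theta L/(1-\theta^2R^2/2)$ so that (7) is at most $\epsilon$. The right side of (8) becomes $\epsilon^{\alpha(\theta,\beta)+o(1)}$, where
$$\alpha(\theta,\beta)=\frac{\theta b}{1-\theta^2R^2/2}. \tag{9}$$
Define
$$\alpha_+(\theta)=\inf_{0<\beta\le\pi/4}\alpha(\theta,\beta). \tag{10}$$
At $\beta=\pi/4$ we have $z=R=b=\kappa$, which gives the first bound on $\alpha_+$ in Theorem 1. As $\beta\to0$,
$$\alpha(\theta,\beta)=\theta\big(1-\tfrac12(1-\theta^2)\beta^2+O(\beta^3)\big),$$
which gives $\alpha_+(\theta)<\theta$.

### C. All SNRs at once

Let $(\theta_j,\beta_j)$ be a dense sequence in $(0,1)\times(0,\pi/4]$. Build $G_j$ as above and return to the original units by a dilation of factor $\sqrt{\theta_jN_j}$. Let $\rho_j$ and $\nu_j$ be the images of the measures $|G_j|\,dx$ and $\operatorname{Im}G_j\,dx$, translated to be centered at $jL^2$.

Fix $k$. Give $X_1$ the law
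$$L^{-5}\sum_{j\le k}\big(\rho_j+\operatorname{sgn}(V_1)\,\nu_j\big),$$
with the remaining mass at the origin. Set the other coordinates to zero.

The power is $O(1/L)$. By (4), (7) and the inequality $(\sum u_j)^2/\sum r_j\le\sum u_j^2/r_j$, the leakage is at most $kL^{-5}\epsilon$. Both constraints therefore hold for small $\epsilon$.

Each $\rho_j$ is dominated by a Gaussian of variance $O(L)$. Near $jL^2$, the other components and the atom change $u$ and $r$ by at most $e^{-cL^3}$. This is negligible in the pointwise estimates behind (8). So $1-D\ge\epsilon^{\alpha(\theta_j,\beta_j)+o(1)}$ at noise variance $\theta_j$, for each $j\le k$.

Letting $k\to\infty$ slowly enough as $\epsilon\to0$ gives this for every $j$. For a fixed encoder, $D$ is nondecreasing in $\theta$. Approximate any pair $(\theta,\beta)$ by pairs with $\theta_j>\theta$, and use the continuity of (9). This proves Theorem 1(b). ∎

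## IV. An Outer Bound for All Encoders

Fix $\theta$, and put
$$\ell=\frac1\theta+2\theta,\qquad R_*=\sqrt{2\kappa},\qquad A(R)=\frac{\kappa^2}2-\kappa-U_R(i\kappa).$$
By (5), the derivative of $2A(R)+R^2/2$ is $R\big(1-\frac4\pi\arctan\frac R\kappa\big)$. The maximum is therefore at $R=\kappa$, and
$$2A(R)+\frac{R^2}2\le\kappa^2\Big(\frac12+\frac2\pi\Big)-2\kappa=-\kappa\qquad\text{for all }R\ge0. \tag{11}$$

The next lemma builds the receiver's kernel from the eavesdropper's kernel, with an error that may be large inside a notch of radius $R$. Its proof is in Appendix A.

**Lemma 1.** *Fix $R\in[0,R_*]$. As $N\to\infty$ there are $\psi\in L^1(\mathbb R^n)$ with*
$$\|\psi\|_1\le e^{N(A(R)+\ell/2)+o(N)} \tag{12}$$
*and, uniformly in $x$,*
$$\big|e^{-N|x|^2/2}-\psi*\phi_{1/(\theta N)}(x)\big|\le e^{NA(R)+o(N)}\Big[(1+|x|)^{-2n}+e^{N(R^2-|x|^2)/2}\Big]. \tag{13}$$

We apply it with a different radius at each point of the output space. The resulting inequality needs no power constraint.

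**Lemma 2.** *Let $0<\alpha<\kappa/\ell=\alpha_-(\theta)$. For probability measures $\mu,\mu'$ on $\mathbb R^n$, put $p=\mu*\phi_\theta$, $p'=\mu'*\phi_\theta$ and $\delta=\|(\mu-\mu')*\phi_1\|_1$. Then*
$$\int\frac{(p-p')^2}{p+p'}\le C(n,\theta,\alpha)\,\delta^{2\alpha}.$$

*Proof.* The integral is at most $2$, and it vanishes if $\delta=0$. So assume that $\delta$ is small and positive, and define $N$ by $\delta=e^{-N\ell/2}$. Rescale space so that the noise variances are $1/N$ and $1/(\theta N)$. This changes neither the integral nor $\delta$. Write $u=p-p'$ and $r=p+p'$.

Fix $\eta>0$ and a finite grid $0=R_1<\dots<R_k=R_*$ with $R_{j+1}^2-R_j^2\le2\eta$. Let $\psi_j$ be given by Lemma 1, and set
$$M=r+(\mu+\mu')*(1+|\cdot|)^{-2n}+\sum_je^{-NA(R_j)}\big|\psi_j*\phi_{1/(\theta N)}*(\mu-\mu')\big|.$$
By (12) and the choice of $N$, we have $\int M\le e^{o(N)}$. Convolving (13) with $\mu-\mu'$ gives, for every $j$,
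$$|u|\le e^{NA(R_j)+o(N)}\big(M+e^{NR_j^2/2}\,r\big). \tag{14}$$
The $o(N)$ terms do not depend on $\mu$, $\mu'$ or the point.

At a given point, define $R\ge0$ by $M=e^{NR^2/2}r$. If $R\ge R_*$, then $u^2/r\le r\le e^{-\kappa N}M$. Otherwise choose $j$ with $R_j\le R<R_{j+1}$. Then
$$\frac{u^2}r\overset{(a)}\le e^{2NA(R_j)+o(N)}\frac{M^2}r\overset{(b)}=e^{N(2A(R_j)+R^2/2)+o(N)}M\overset{(c)}\le e^{-N(\kappa-\eta)+o(N)}M .$$
Step (a) uses (14) and $R_j\le R$. Step (b) is the definition of $R$, and (c) uses (11). Integrating bounds $\int u^2/r$ by $\delta^{2(\kappa-\eta)/\ell-o(1)}$. Taking $\eta$ small finishes the proof. ∎

*Proof of Theorem 1(a).* Let $\bar\mu$ be the law of $\mathbf X$, and put $p_v=\mu_v*\phi_\theta$ and $\bar p=\bar\mu*\phi_\theta$. Pinsker's inequality gives $E\|(\mu_{\mathbf V}-\bar\mu)*\phi_1\|_1^2\le2\epsilon$. Since $\alpha<1$, Lemma 2 and Jensen's inequality give
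$$E\int\frac{(p_{\mathbf V}-\bar p)^2}{p_{\mathbf V}+\bar p}\le C\epsilon^\alpha. \tag{15}$$
Now write $I(\mathbf V;\mathbf Y)=E\int\big(p_{\mathbf V}\ln(p_{\mathbf V}/\bar p)-p_{\mathbf V}+\bar p\big)$. From $\ln t\le t-1$ one obtains
$$t\ln t-t+1\le(2+\ln_+t)\frac{(t-1)^2}{t+1}.$$
Also $p_v\le\phi_\theta(0)$. By (15), the set where $\bar p\ge\epsilon^{n+3}\phi_\theta(0)$ therefore contributes at most $CL\epsilon^\alpha$.

On the complement, the average of the integrand over $\mathbf V$ is at most
$$\bar p\,\ln\frac{\phi_\theta(0)}{\bar p}\le C\bar p^{\,(n+2)/(n+3)}\le C\epsilon\,\bar p^{\,(n+1)/(n+3)}.$$
The integral of $\bar p^{\,(n+1)/(n+3)}$ is bounded, by Hölder's inequality and $E|\mathbf Y|^2\le n(P+\theta)$. Hence $I(\mathbf V;\mathbf Y)\le CL\epsilon^\alpha$. Starting from a slightly larger $\alpha$ removes the factor $L$. The distortion bound follows from (3). ∎

## V. The Coset Scheme at High SNR in Dimensions 8 and 24

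This section proves Theorem 2. Put $Z=\int\phi_1^{n/(n+2)}$, so that $Z^{1+2/n}=2\pi(1+2/n)^{1+n/2}$ and $K_n=Z^{1+2/n}/(4\pi^2\gamma_n)$.

### A. Achievability

Let $\Lambda_0$ be $E_8$ or the Leech lattice. It is self-dual, with covolume $1$ and minimum distance $\sqrt{\gamma_n}$. Use the scheme of Section II-B with $\Lambda=\lambda\Lambda_0$ and $\lambda=2\pi\sqrt{\gamma_n}/d$. By (2) we may take $d^2=(1+o(1))L$.

Reducing $\mathbf Y/\lambda$ modulo $\Lambda_0$ gives an additive channel on a torus of volume $1$, with noise variance
$$\sigma^2=\theta/\lambda^2=(1+o(1))\,\tau/(4\pi^2\gamma_n).$$
Appendix B gives, for any $\eta>0$, a fixed map into this torus with $\limsup_{\sigma\to0}D/\sigma^2\le Z^{1+2/n}+\eta$. This proves achievability.

### B. Outer bound

We use the following result of [18], [19], stated after rescaling. *For $n=8,24$ there is a real radial Schwartz function $F$ with nonnegative Fourier transform such that $F(0)=1$, $F(\xi)\le0$ for $|\xi|\ge1$, and $\int F=\gamma_n^{-n/2}$.*

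Fix a small $\eta>0$ and put $\Omega=(1-2\eta)\sqrt L$. Let $g$ be the probability density with $\hat g(\xi)=F(\xi/\Omega)$. Then $g(0)^{2/n}=\Omega^2/(4\pi^2\gamma_n)$.

Fix a cube $Q$, and put $Z_Q=\int_Q\phi_1^{n/(n+2)}$ and $q=\mathbf 1_Q\,\phi_1^{n/(n+2)}/Z_Q$. Keep the encoder and the decoder $\hat v(\cdot)$, but draw $\mathbf V$ from $q$. Expectations below refer to this experiment.

Let $\delta_v=\|(\mu_v-\rho)*\phi_1\|_1$. Since $q/\phi_1$ is bounded, Pinsker's inequality gives $E\delta_{\mathbf V}^2\le C\epsilon$. Moreover,
$$|\hat\mu_v(\xi)-\hat\rho(\xi)|\le\delta_v\,e^{|\xi|^2/2}. \tag{16}$$
In particular, the law of $\mathbf X$ converges weakly to $\rho$.

Choose a closed ball $B_0$ with $\rho(B_0)>1-\eta$, and put $r=\rho+\eta\phi_1$. Choose a smooth compactly supported $\chi\ge0$ with $\chi^2r\le1$ everywhere and $\chi^2r>1-\eta$ on $B_0$. Let $f_v=g*(\chi\mu_v)$. Then
$$\begin{aligned}
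E[\chi(\mathbf X)f_{\mathbf V}(\mathbf Y)]&\overset{(a)}=(2\pi)^{-n}E\int|\widehat{\chi\mu_{\mathbf V}}|^2\,F(\xi/\Omega)\,e^{-\theta|\xi|^2/2}\,d\xi\\
&\overset{(b)}\le(2\pi)^{-n}E\int_{|\xi|\le\Omega}|\widehat{\chi\mu_{\mathbf V}}|^2\,d\xi\overset{(c)}\le\int\chi^2\rho^2+o(1)\le1+o(1).
\end{aligned} \tag{17}$$
Step (a) is Plancherel's identity. Step (b) uses $F\le1$ and the sign of $F$ outside the unit ball. For (c), note that (16) gives, for $|\xi|\le\Omega$,
$$|\widehat{\chi\mu_v}(\xi)-\widehat{\chi\rho}(\xi)|\le C\delta_v\,e^{(1-\eta)^2L/2}+C\int_{|k|>\eta\sqrt L}|\hat\chi| .$$
The mean square of the right side decays faster than any power of $L$.

Next, for $v\in Q$, let
$$s(v)=\theta\,\big(g(0)/q(v)\big)^{2/n},\qquad T(v,y)=\exp\Big(-\frac{|v-\hat v(y)|^2}{2s(v)}\Big).$$
We have $s(v)\asymp\tau\to0$, and $s$ varies by a factor $1+o(1)$ over distances of order $\tau^{1/4}$. Hence, uniformly in $y$,
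$$\int qT\,dv=(2\pi\theta)^{n/2}g(0)\int_Q\phi_{s(v)}(v-\hat v(y))\,dv\le(1+o(1))(2\pi\theta)^{n/2}g(0).$$
Define
$$\Xi=T(\mathbf V,\mathbf Y)\,\frac{g(\mathbf W)}{\phi_\theta(\mathbf W)}\,\frac{\chi(\mathbf X)\,r(\mathbf Y)}{f_{\mathbf V}(\mathbf Y)},$$
with $\Xi=0$ where $f_{\mathbf V}(\mathbf Y)=0$. Integrating over $\mathbf X$ first cancels the denominator $f_{\mathbf V}$, so
$$E\,\Xi\le\iint q(v)T(v,y)r(y)\,dv\,dy\le(1+\eta+o(1))(2\pi\theta)^{n/2}g(0). \tag{18}$$

Let $\mathcal G=\{\mathbf X\in B_0,\ |\mathbf W|\le\sqrt\theta\,\tau^{-1/4}\}$. Eventually $\Pr\mathcal G\ge1-2\eta$. By independence of $\mathbf W$ and $\mathbf X$, we have $E[|\mathbf W|^2/\theta\mid\mathcal G]\to n$.

On $\mathcal G$ we have $\Omega|\mathbf W|\le\tau^{1/4}$. Hence $g(\mathbf W)=(1+o(1))g(0)$ and, eventually, $\chi(\mathbf X)^2r(\mathbf Y)\ge1-2\eta$. Also $f_{\mathbf V}(\mathbf Y)>0$ almost surely on $\mathcal G$, because $\mathbf X$ lies in the support of $\mu_{\mathbf V}$. Thus, on $\mathcal G$,
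$$\ln\frac{\Xi}{(2\pi\theta)^{n/2}g(0)}+\ln\big(\chi(\mathbf X)f_{\mathbf V}(\mathbf Y)\big)\ge\ln T(\mathbf V,\mathbf Y)+\frac{|\mathbf W|^2}{2\theta}+\ln(1-2\eta)-o(1).$$

Take expectations given $\mathcal G$. By Jensen's inequality, (17) and (18), the left side has conditional mean at most $O(\eta)+o(1)$. It follows that
$$E\,\frac{|\mathbf V-\hat v(\mathbf Y)|^2}{s(\mathbf V)}\ge n-O(\eta)-o(1),$$
where the implied constant depends only on $n$. Finally,
$$\frac{q}{s}=\frac{\mathbf 1_Q\,\phi_1}{\theta\,g(0)^{2/n}Z_Q^{1+2/n}}.$$
So the distortion for the original Gaussian source satisfies
$$D\ge(1-O(\eta)-o(1))\,\frac{\tau\,Z_Q^{1+2/n}}{4\pi^2\gamma_n}.$$
Letting $\eta\to0$ and $Q\uparrow\mathbb R^n$ proves Theorem 2. ∎

The preprint [21] reports a computer-assisted construction of the corresponding $F$ in the plane. Granting that result, the same proof gives Theorem 2 for $n=2$, with the hexagonal lattice and $K_2=\sqrt3/\pi$.

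## VI. Conclusion

At a fixed block length and SNR, the best reduction in distortion is bounded above and below by powers of the leakage. At high SNR both exponents are asymptotic to $\frac{2\pi}{\pi+4}\cdot\frac{SNR_e}{SNR_a}$, and a transmitter that does not know $SNR_a$ attains this constant. When $SNR_a/SNR_e$ grows faster than $\ln(1/\epsilon)$, the $E_8$ and Leech coset codes are asymptotically optimal under effective secrecy with a fixed continuous cover.

Two questions remain open. We have not determined the exponent at a fixed $\theta$, nor shown that it exists as a limit. We also do not know whether Theorem 2 holds under the leakage constraint alone, where the input density may have fine structure that changes with $\epsilon$.

## Appendix A: Proof of Lemma 1

Write $A=A(R)$, and note that $R\le R_*=1.3265\ldots<\pi/2$.

*Step 1: an entire function of prescribed size.* For $a\ge0$ and $\operatorname{Im}w>0$, take the branch of $\sqrt{w^2-a^2}$ with positive imaginary part. The function $\operatorname{Im}\sqrt{w^2-a^2}-\operatorname{Im}w$ is bounded and harmonic, with boundary values $\sqrt{(a^2-x^2)_+}$. It is therefore their Poisson integral. In particular it is nondecreasing in $a$ and lies in $[0,a]$.

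Consider the probability measure on $[0,R]$ given by
$$m=\Big(1-\frac{2R}\pi\Big)\delta_0+\frac{2a\,da}{\pi\sqrt{R^2-a^2}}.$$
For $|x|<R$, the substitution $a^2=x^2+(R^2-x^2)t$ gives $\int\sqrt{(a^2-x^2)_+}\,dm(a)=U_R(x)$. Both sides vanish for $|x|\ge R$. Hence, for all complex $w$,
$$\int\big|\operatorname{Im}\sqrt{w^2-a^2}\big|\,dm(a)=|\operatorname{Im}w|+U_R(w).$$
Let $J=\lceil\sqrt N\rceil$, and let $a_j$ be the $j/J$ quantile of $m$. By monotonicity, replacing this integral by the average over the $a_j$ changes it by at most $R/J$.

Define the even entire function
$$B(w)=(\operatorname{sinc}w)^{2n}\prod_{j=1}^J\cos\Big(\frac NJ\sqrt{w^2-a_j^2}\Big).$$
We have $|\cos\zeta|\le e^{|\operatorname{Im}\zeta|}$ always, and $|\cos\zeta|\ge\frac14e^{|\operatorname{Im}\zeta|}$ when $|\operatorname{Im}\zeta|\ge1$. Consequently, with $o(N)$ uniform in $w$,
$$|B(w)|\le(1+|w|)^{-2n}\,e^{(N+2n)|\operatorname{Im}w|+NU_R(w)+o(N)}\quad\text{for all }w, \tag{19}$$
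$$|B(w)|\ge(1+|w|)^{-2n}\,e^{N(\kappa+U_R(w))-o(N)}\quad\text{for }|\operatorname{Im}w|=\kappa. \tag{20}$$

*Step 2: interpolation.* Let $\Gamma$ be the positively oriented boundary of the strip $|\operatorname{Im}\zeta|<\kappa$. By (6) and $U_R\ge0$,
$$N\big(x^2/2+U_R(x+i\kappa)\big)\ge(N-1)\,U_R(i\kappa)+x^2/2.$$
Together with (20), this gives
$$\int_\Gamma\Big|\frac{e^{-N\zeta^2/2}}{B(\zeta)}\Big|\,|d\zeta|\le e^{NA+o(N)}. \tag{21}$$
Set
$$h(w)=\frac1{2\pi i}\int_\Gamma\frac{B(\zeta)-B(w)}{\zeta-w}\,\frac{e^{-N\zeta^2/2}}{B(\zeta)}\,d\zeta,\qquad \mathcal C(w)=\frac1{2\pi i}\int_\Gamma\frac{e^{-N\zeta^2/2}}{B(\zeta)(\zeta-w)}\,d\zeta .$$
The function $h$ is even and entire. It is bounded on every horizontal strip, because $B'$ is.

By Cauchy's formula, $h=e^{-Nw^2/2}-B\mathcal C$ inside $\Gamma$, and $h=-B\mathcal C$ outside. By (21), $|\mathcal C(w)|\le e^{NA+o(N)}$ when $w$ is real or $|\operatorname{Im}w|\ge1$. For real $x$, (19) therefore gives
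$$|e^{-Nx^2/2}-h(x)|\le e^{NA+o(N)}(1+|x|)^{-2n}e^{NU_R(x)}. \tag{22}$$
For $y\ge1$, (19) and (5) give, on the lines $|\operatorname{Im}w|=y$,
$$|h(w)|\le(1+|w|)^{-2n}\,e^{N(A+y+U_R(iy))+2ny+o(N)}. \tag{23}$$
Apply the Phragmén–Lindelöf principle to $h$ and to $w^{2n}h$. It extends (23) to the whole strip $|\operatorname{Im}w|\le y$, with $o(N)$ uniform in $y$.

*Step 3: undoing the eavesdropper's noise.* Since $h$ is even, $H(\zeta)=h\big(\sqrt{\zeta_1^2+\dots+\zeta_n^2}\big)$ is entire on $\mathbb C^n$. For $\zeta=x+it$ with $x,t\in\mathbb R^n$, the square root $w$ satisfies $|\operatorname{Im}w|\le|t|$ and $|w|\ge|x|-|t|$. So (23), with $y=\max\{1,|t|\}$, gives
$$\int|H(x+it)|\,dx\le(1+|t|)^n\,e^{N(A+y+U_R(iy))+2ny+o(N)}. \tag{24}$$
Define
$$\psi(x)=\int H(x+it)\,\phi_{1/(\theta N)}(t)\,dt .$$
Then $\psi*\phi_{1/(\theta N)}(x)$ is the average of $H$ over a circularly symmetric complex Gaussian centered at $x$. By the mean value property it equals $H(x)=h(|x|)$. Hence (22) gives (13).

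By (24) and Laplace's estimate, (12) follows once we check that
$$y+U_R(iy)-\frac{\theta|t|^2}2\le\frac1{2\theta}+\theta=\frac\ell2 .$$
From (5) we have $U_R(iy)\le2R_*^3/(3\pi y)<1/(2y)$ and $U_R(i)\le U_{R_*}(i)<0.4$. There are three cases.

- If $|t|\le1$, the left side is less than $1.4<\sqrt2\le\ell/2$.
- If $1\le|t|\le1/(2\theta)$, it is at most $y+1/(2y)$. This increases on the interval and equals $\ell/2$ at its right end.
- If $|t|\ge\max\{1,1/(2\theta)\}$, then $y-\theta y^2/2\le1/(2\theta)$ and $U_R(iy)\le\theta$. ∎

## Appendix B: A Map from the Source to the Torus

Fix a small $\eta'>0$. In the interior of a fundamental cell of $\Lambda_0$, reserve a closed cube $Q_0$ of side $\pi a$ and volume less than $\eta'$. Source vectors outside a large cube $Q$ are mapped into $Q_0$ by applying $a\arctan(\cdot)$ to each coordinate and translating.

Partition $Q$ into small cubes $Q_j$, and dilate $Q_j$ by the factor $b_j$ given by
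$$b_j^n=\frac{1-2\eta'}{Z}\min_{Q_j}\phi_1^{n/(n+2)}.$$
The images have total volume at most $1-2\eta'$. Assign to them disjoint open subsets of the cell, outside $Q_0$, of slightly larger volumes. Subdivide each $Q_j$ finely, keeping its factor $b_j$. The dilated pieces can then be translated into these open sets, at positive distances from one another and from $Q_0$.

The decoder finds the nearest piece and inverts the corresponding formula, returning $0$ where it is undefined. It then clips each coordinate to $[-1/\sigma,1/\sigma]$.

Consider the event that $|\mathbf V|\le\sigma^{-1/4}$ and the noise has norm at most $\sigma^{1/2}$. Its complement has probability smaller than any power of $\sigma$, so it contributes $o(\sigma^2)$ to $D$. On the event, for small $\sigma$, the decoder finds the correct piece. If $\mathbf V\in Q_j$, the error is the noise divided by $b_j$. If $\mathbf V\notin Q$, the error is at most $C(1+|\mathbf V|^2)/a$ times the norm of the noise, with $C$ absolute. Therefore
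$$\limsup_{\sigma\to0}\frac D{\sigma^2}\le\sum_j\frac{\Pr\{\mathbf V\in Q_j\}}{b_j^2}+\frac C{a^2}\,E\big[(1+|\mathbf V|^2)^2\,\mathbf 1_{\mathbf V\notin Q}\big].$$
The second term is arbitrarily small for large $Q$. As the partition is refined, the first tends to a limit of at most $(1-2\eta')^{-2/n}Z^{1+2/n}$. Taking $\eta'$ small gives the bound used in Section V-A. ∎

## References

[1] M. P. Wilson and K. Narayanan, "Transmitting an analog Gaussian source over a Gaussian wiretap channel under SNR mismatch," arXiv:0908.2203.

[2] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[4] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[5] H. Yamamoto, "Rate-distortion theory for the Shannon cipher system," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

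[6] G. Bagherikaram and K. N. Plataniotis, "Secure hybrid digital-analog coding with side information at the receiver," arXiv:1110.3365.

[7] J. Villard, P. Piantanida and S. Shamai, "Secure transmission of sources over noisy channels with side information at the receivers," arXiv:1201.2315.

[8] W. Yang, R. F. Schaefer and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," arXiv:1706.03866.

[9] F. Oggier, P. Solé and J.-C. Belfiore, "Lattice codes for the wiretap Gaussian channel: Construction and analysis," arXiv:1103.4086.

[10] C. Ling, L. Luzzi, J.-C. Belfiore and D. Stehlé, "Semantically secure lattice codes for the Gaussian wiretap channel," arXiv:1210.6673.

[11] M. T. Damir, A. Karrila, L. Amorós, O. Gnilke, D. Karpuk and C. Hollanti, "Well-rounded lattices: Towards optimal coset codes for Gaussian and fading wiretap channels," arXiv:1609.07723.

[12] S. Vatedka, N. Kashyap and A. Thangaraj, "Secure compute-and-forward in a bidirectional relay," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

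[13] J. Hou and G. Kramer, "Effective secrecy: Reliability, confusion and stealth," *Proc. IEEE ISIT*, 2014.

[14] F. P. Calmon, Y. Polyanskiy and Y. Wu, "Strong data processing inequalities for input constrained additive noise channels," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] L. E. Payne, *Improperly Posed Problems in Partial Differential Equations*, SIAM, 1975.

[16] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[17] H. Cohn and N. Elkies, "New upper bounds on sphere packings I," *Ann. of Math.*, vol. 157, 2003.

[18] M. Viazovska, "The sphere packing problem in dimension 8," *Ann. of Math.*, vol. 185, 2017.

[19] H. Cohn, A. Kumar, S. D. Miller, D. Radchenko and M. Viazovska, "The sphere packing problem in dimension 24," *Ann. of Math.*, vol. 185, 2017.

[20] A. Cohen, H. Cohn and M. Viazovska, "The stealthiest particle configurations in 8 and 24 dimensions," arXiv:2609.03121.

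[21] OpenAI, "A sharp Fourier certificate for planar circle packing," preprint, github.com/openai/math, Sept. 2026.

[22] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, vol. 44, 1998.
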